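\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{A ferromagnet whose glass phase is exactly a spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the $p$-spin ferromagnet on a random $d$-regular hyper-graph with
the spin glass obtained by giving random signs to its couplings. Call a
configuration unpolarized if its spins are uncorrelated with the local
pattern of violated interactions. For all $p,d\ge2$ we prove that, for each
statistics of that pattern, the unpolarized configurations of the ferromagnet
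have the entropy of the spin glass. They therefore have its free energy at
every temperature, and its lowest energy. For $p\ge3$, at every positive
temperature, the dominant ones form a phase surrounded by an extensive
free-energy barrier. A dynamics started in equilibrium within this phase does
not crystallize for an exponentially long time. No assumption on replica
symmetry breaking is made.
\end{abstract}

Much of the theory of structural glasses is borrowed from mean-field spin
glasses~\cite{KT}. A supercooled liquid, however, has neither random
couplings nor quenched frustration, and it has a crystal below it. Franz,
M\'ezard, Ricci-Tersenghi, Weigt and Zecchina~\cite{FMRWZ} proposed a model in
which to test this borrowing: a three-spin ferromagnet of finite
connectivity. They found that the glassy solution of its replica equations is
also that of the corresponding spin glass, and that it is stable against
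ferromagnetic fluctuations. Their conclusion, in line with~\cite{RWZ}, was
that the two models have the same glass phase.

This conclusion is a statement about a saddle point, and it is not obvious
which set of configurations it describes. The Gibbs measure is of no help,
since at low temperature it sits on the crystal. Moment methods and quiet
planting~\cite{KZ,CKPZ} work in the replica symmetric regime. The recent
proofs of the M\'ezard--Parisi formula for diluted models~\cite{OAI,Pan}
concern equilibrium free energies. Slow dynamics and a rugged landscape have
been proved for certain degrees and temperatures~\cite{MS,Placke}, without
identifying the free energy of the glass. For $p=2$, the related conjecture of
Zdeborov\'a and Boettcher~\cite{ZB} on the ferromagnet at zero magnetization
was confirmed to leading order in large degree in~\cite{DMS}.

In this paper we prove both the identity and the stability, at every
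connectivity and temperature. The main point is to choose the right
constraint. We ask the magnetization to vanish within each class of spins that
see the same local pattern of violated interactions. With this constraint the
ferromagnet has exactly the entropy of the spin glass. For $p\ge3$ a small
violation of the constraint costs free energy, so it need not be imposed by
hand: it holds in a metastable phase.

The model is defined by the energy
\begin{equation}
 E(\sigma)=-\sum_e s_e,\qquad s_e=J_e\prod_{i\in\partial e}\sigma_i ,
 \qquad \sigma\in\{\pm1\}^N .
\end{equation}
Each spin $i$ has $d$ numbered sockets, and each of the $M=\alpha N$
plaquettes $e$ has $p$ numbered sockets, where $\alpha=d/p$. The graph $G$ is
a uniform bijection between the two sets of $n=Nd$ sockets. We call its pairs
\emph{links}. The couplings $J_e=\pm1$ are independent, with
$\Pb(J_e=1)=\lambda$. The ferromagnet is $\lambda=1$, the spin glass is
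$\lambda=1/2$, and the main example of~\cite{FMRWZ} is $p=3$, $d=4$. We write
$Z(A)=\sum_{\sigma\in A}e^{-\beta E(\sigma)}$. The abbreviation w.h.p.\ means
with probability tending to one as $N\to\infty$.

The \emph{local law} of a configuration is the law of the graph, with its
socket numbers and the variables $(\sigma,s)$, seen from a uniformly chosen
link. The distance between two laws is $\sum_r2^{-r}\mathrm{TV}_r$, where
$\mathrm{TV}_r$ is the total variation distance on balls of radius $r$. The
space of laws is compact. Changing $\varepsilon N$ links, spins or couplings
moves a local law by an amount that vanishes with $\varepsilon$. Since $G$ has
few short cycles, only laws on the infinite tree matter. All laws below are
\emph{invariant}: they are unchanged when the root moves to a uniformly chosen
link of its spin, or of its plaquette. We need three definitions.
\begin{itemize}
\item The \emph{bond law} $\nu$ of a law $\mu$ is the marginal of $s$.
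Conversely, $\nu^\lambda$ is obtained by drawing $s$ from $\nu$, drawing
independent couplings $J$, and choosing $\sigma$ uniformly among the
configurations of the tree compatible with $(s,J)$.
\item The \emph{polarization} is $q(\mu)=\E\big[\E(\sigma_i\mid s)^2\big]$.
The law is \emph{unpolarized} if $q(\mu)=0$, that is, if
$\E[\sigma_ig(s)]=0$ for every local function $g$. Such laws form a closed
set, have zero magnetization, and include all the $\nu^\lambda$.
\item If $\cN(U)$ is the number of configurations with local law in $U$, the
quenched \emph{entropy} is
\[
 S_\lambda(\mu)=\inf_{U}\ \inf\{a\in\mathbb R:\ \cN(U)<e^{Na}\text{ w.h.p.}\},
\]
where $U$ runs over the neighbourhoods of $\mu$. It is upper semicontinuous,
with values in $\{-\infty\}\cup[0,\ln2]$.
\end{itemize}

\begin{theorem}\label{t1}
Let $p,d\ge2$. There is an upper semicontinuous function $\Sigma$ of the bond
law, independent of $\lambda$, such that for every $\lambda\in[0,1]$:
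\begin{enumerate}
\item[(i)] if $\Sigma(\nu)>-\infty$, then for every neighbourhood $U$ of
$\nu^\lambda$ and every $\delta>0$, w.h.p.\
$\cN(U)\ge e^{N(\Sigma(\nu)-\delta)}$;
\item[(ii)] if $\mu$ is unpolarized, or if $\lambda=1/2$, then
$S_\lambda(\mu)\le\Sigma(\nu)$, where $\nu$ is the bond law of $\mu$.
\end{enumerate}
Consequently $N^{-1}\ln Z$ converges in probability, for the spin glass, to
\begin{equation}\label{phi}
 \phi(\beta)=\max_\nu\,[\Sigma(\nu)+\alpha\beta\,\E_\nu s_e].
\end{equation}
For every $\lambda$, the same value is obtained from the configurations within
distance $\delta$ of the unpolarized laws, when $N\to\infty$ and then
$\delta\to0$. In the same limit their lowest energy density is the
ground-state energy density of the spin glass.
\end{theorem}

Let $\cM_\beta$ be the compact set of unpolarized laws whose bond law attains
the maximum in (\ref{phi}). Let $A_\delta$ be the set of configurations whose
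local law is at distance less than $\delta$ from $\cM_\beta$.

\begin{theorem}\label{t2}
Let $p\ge3$, $d\ge2$ and $\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] There are $c,\eta>0$, depending only on $p,d$, such that
$S_\lambda(\mu)\le\Sigma(\nu)-c\,q(\mu)$ whenever $q(\mu)<\eta$.
\item[(ii)] For each $\beta\in[0,\infty)$ there is $\delta_0>0$ such that, for
all fixed $0<\delta'<\delta<\delta_0$ and some $b>0$,
\[
 N^{-1}\ln Z(A_\delta)\to\phi(\beta)\ \text{in probability},\qquad
 Z(A_\delta\setminus A_{\delta'})\le e^{-bN}Z(A_\delta)\ \text{w.h.p.}
\]
\item[(iii)] Take any single-spin-flip dynamics in detailed balance at
$\beta$, with rates at most one, started from the Gibbs measure conditioned on
$A_\delta$. For w.h.p.\ instances it stays in $A_{\delta'}$ up to time
$e^{bN/2}$, except with probability $e^{-bN/3}$.
\end{enumerate}
\end{theorem}

The proof does not solve the spin glass. We attach to a Markov bond law a
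number $\Phi$, computed on the tree, where the couplings can be gauged away.
If $\Phi$ is small, a second moment shows that the law occurs for every
$\lambda$. If it is not, a first moment excludes the law, and we show that a
small polarization cannot evade this exclusion. A rewiring of the graph
reduces general laws to Markov ones.

The functional $F$ below and its behaviour under refinement come from Bowen's
$f$-invariant~\cite{Bowen}; see also~\cite{BC}. Second moments with
constraints on local laws were developed in~\cite{BBS,Shriver}. The heights
and the shift argument in Proposition~\ref{dual} adapt spatial coupling and
threshold saturation~\cite{KRU,KYMP,GMU}, and $h$ is a variant of percolative
entropy~\cite{AP}. The rewiring is a transport argument in the style of
Marton~\cite{Marton}.

\bigskip

We begin with the \emph{annealed count}. Spins and plaquettes are both called
nodes. They have weights $\rho_i=1$ and $\rho_e=\alpha$, so that
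$\rho_v\deg v=d$. Each node carries an independent finite-valued \emph{mark}
$\omega_v$, which consists of $J_e$ for a plaquette and of any auxiliary
randomness we add. A \emph{labelling} $Y$ gives each link a symbol from a
finite set, and $Y_{\partial v}$ lists the symbols at $v$ in socket order. For
an invariant labelling of the marked tree, with $H$ the Shannon entropy, put
\begin{equation}
 F(Y)=H(Y_{\partial i}\mid\omega_i)+\alpha H(Y_{\partial e}\mid\omega_e)
      -dH(Y_\ell).
\end{equation}
We call $Y$ \emph{Markov} if $Y_\ell$ includes the socket numbers of $\ell$
and, given $Y_\ell$, the two marked sides of $\ell$ are independent.

\begin{lemma}\label{count}
Let $\delta>0$ and let $N$ be large. The mean number of labellings of $G$
whose empirical laws of $(\omega_v,Y_{\partial v})$ are close enough to those
of $Y$ is at most $e^{N(F(Y)+\delta)}$. If $Y$ is Markov, the mean number with
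local law in any fixed neighbourhood of that of $Y$ is at least
$e^{N(F(Y)-\delta)}$.
\end{lemma}

\begin{proof}
Fix one of the polynomially many empirical laws and label the sockets on both
sides. By Stirling's formula the number of ways gives the first two terms of
$F$. If the symbol counts on the two sides agree, the probability that $G$
joins equal symbols is $e^{-nH(Y_\ell)+o(N)}$. For the lower bound, round the
laws and alter $o(N)$ sockets to make the counts agree. A uniform matching of
equal symbols, explored from a random link, reveals asymptotically independent
nodes with the prescribed conditional laws. Its local law therefore tends to
the Markov law.
\end{proof}

We shall apply this when $Y$ is a local function of some variables on the
graph and of the marks. If these variables have local law near a given one,
then $Y$ has nearly the prescribed law for at least half of the auxiliary
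randomness. So the probability that such variables exist is at most
$2e^{N(F(Y)+\delta)}$. If $Y$ determines them, the same bound holds for their
mean number.

For any two labellings, and with $v$ of either kind,
\begin{equation}\label{add}
 F(Y,Y')\le F(Y)+\rho_vH(Y'_{\partial v}\mid Y_{\partial v},\omega_v).
\end{equation}
Indeed, by subadditivity the term of the other kind of node grows by at most
$dH(Y'_\ell\mid Y_\ell)$, which is what the link term subtracts. Define the
\emph{views} of a labelling $X$ as follows. Put $X^0=X$, and let
$X^{R+1}_\ell$ record, for both ends $v$ of $\ell$, the socket number,
$\omega_v$ and $X^R_{\partial v}$. Each end can be added at no cost in
(\ref{add}), so
\begin{equation}\label{view}
 F(Y,X^R)\le F(Y)\qquad\text{whenever $Y_\ell$ determines $X_\ell$.}
\end{equation}

For the bonds we use alternating views without marks. Let $Z_0$ be constant.
Let $Z_{j+1}(\ell)$ record the socket number of $\ell$ at $v$, the list
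$(Z_j)_{\partial v}$, and $s_v$ if $v$ is a plaquette. Here $v$ is the
plaquette of $\ell$ for even $j$ and its spin for odd $j$. Write $F_0$ for $F$
without marks. By (\ref{add}), $F_0(Z_j)$ is nonincreasing for $j\ge1$. Set
\begin{equation}
 f(\nu)=\lim_jF_0(Z_j)+(1-\alpha)\ln2 .
\end{equation}
This function is upper semicontinuous. If $S_\lambda(\mu)\ge0$,
Lemma~\ref{count} gives $F_0(Z_j)\ge0$ for all $j$, and hence
\[
 \varepsilon_r:=F_0(Z_r)-\lim_jF_0(Z_j)\longrightarrow0 .
\]

For even $r\ge2$, let $\nu_r$ be the bond law under which $Z_r$ is Markov and
has, at each node, the law it has under $\nu$. Then $\nu_r\to\nu$. Under
$\nu_r^\lambda$ the labelling $x_\ell=(\sigma_i,Z_r(\ell))$, where $i$ is the
spin of $\ell$, is Markov. Call its alphabet $X$. The spins contribute
$(1+\alpha(p-1)-d)\ln2$ to $F$, so
\begin{equation}
 F(x)=F_0(Z_r)+(1-\alpha)\ln2\ \ge f(\nu).
\end{equation}

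\bigskip

We now define the \emph{gauge-invariant obstruction} $\Phi$. Give each link a
step $u_\ell$, uniform in $\{1,\dots,w\}$ and stored in the mark of its spin.
The steps define heights, up to a constant, by $\kappa_e=\kappa_i+u_\ell$.
Give each socket a coin with success probability $\varepsilon$, stored in the
mark of its node. The observation $O_v$ consists of $\omega_v$, the socket
numbers of the links of $v$, and the values $x_\ell$ at the successful sockets
of $v$.

Fix a base node of height zero. Let $\cF_t$ be generated by all the
observations and by the $x_{\partial v}$ with $\kappa_v<t$. Put
\[
 h_{w,\varepsilon}=H(x_{\partial i}\mid\cF_0)+\alpha H(x_{\partial e}\mid\cF_0),
\]
where the base is $i$ in the first term and $e$ in the second, and
\begin{equation}
 h=\inf_{w,\varepsilon}\big(h_{w,\varepsilon}+2d\varepsilon\ln|X|\big),
 \qquad \Phi_r(\nu)=h-F(x).
\end{equation}
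On the tree, given $J$, a gauge transformation turns all couplings into $+1$.
It maps $x$ to the process with $\lambda=1$ and does not change which
variables are observed. Thus $\Phi_r(\nu)$ does not depend on $\lambda$.

\begin{proposition}\label{dual}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] For every invariant coupling of two copies $x,x'$ over the same
couplings $J$, there is a local function $Y$ of $x,x'$ and the marks which
determines $(x,x')$ and satisfies $F(Y)\le2F(x)+\Phi_r(\nu)+\delta$.
\item[(b)] There is a local function $Y$ of $x$ and the marks with
$F(Y)\le-\Phi_r(\nu)+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
Let $\bar\kappa_\ell$ be the height of the plaquette of $\ell$ modulo $L$,
with a uniform global shift. For every labelling $Y$ that is a function of
$x,x'$ and the marks,
\begin{equation}\label{kappa}
 F(Y,\bar\kappa)=F(Y)+(1+\alpha-d)\ln L .
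\end{equation}
Start from $(x,\bar\kappa)$ and add $x'$ on the links with a successful coin.
By (\ref{add}), applied once to each kind of node, this costs at most
$2d\varepsilon\ln|X|$. Then, for $t=0,\dots,L-1$, replace the current
labelling by its view of radius $R$, which is free by (\ref{view}), and add
$x'_{\partial v}$ at the nodes with $\kappa_v\equiv t$.

If $t\ge(R+2)w$, every lower node within the view of such a node has already
been treated. The cost of step $t$ is then at most
$(h_{w,\varepsilon}+o_R(1))/L$, by (\ref{add}) and martingale convergence.
Each of the other steps costs at most $2d\ln|X|/L$.

The final labelling determines $(x,x',\bar\kappa)$. It is also a function of
$Y=(x,x')^{R'}$ and $\bar\kappa$, for some $R'$. By (\ref{view}) and
(\ref{kappa}),
\[
 F(Y)\le F(x)+h_{w,\varepsilon}+2d\varepsilon\ln|X|+o_R(1)+O(Rw/L).
\]
Choose $w,\varepsilon$ near the infimum, then $R$ large, then $L$ large.
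\end{proof}

\begin{proof}[Proof of (b)]
Let $\cG=\bigcap_t\cF_t$, which does not depend on the base. Write
$F(x\mid\cG)$ for $F(x)$ with all three entropies conditioned on $\cG$.

\emph{Step 1: $F(x\mid\cG)\ge h_{w,\varepsilon}-d\ln|X|/w$.}
Take a link $\ell$, with step $u$. Let $\cA_t$ and $\cB_t$ be the analogues of
$\cF_t$ on its spin side and on its plaquette side, with heights measured from
the respective ends and with $u$ omitted. They are independent given $x_\ell$.
With the spin as base, $\cF_t$ is generated by $\cA_t$, $\cB_{t-u}$ and $u$.
Define
\begin{align*}
 T_A&=\sum_tI(x_\ell;\cA_{t+1}\mid\cA_t,\cB_{t+1-u},u),\\
 T_B&=\sum_tI(x_\ell;\cB_{t+1-u}\mid\cB_{t-u},\cA_{t+1},u).
\end{align*}
The chain rule gives $H(x_\ell\mid\cG)=T_A'+T_B$, where $T'_A$ is $T_A$ with
$\cB_{t-u}$ in place of $\cB_{t+1-u}$. The average over $u$ telescopes, so
\[
 T'_A-T_A\le\frac1w\sum_tI(x_\ell;\cA_{t+1}\mid\cA_t,\cB_{t-w})
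 \le\frac1w\sum_tI(x_\ell;\cA_{t+1}\mid\cA_t)\le\frac{\ln|X|}w .
\]
The middle inequality uses the conditional independence of the sides.

At a node $v$, taken as base,
\[
 H(x_{\partial v}\mid\cG)=H(x_{\partial v}\mid\cF_0)
 +\sum_{t<0}I(x_{\partial v};\cF_{t+1}\mid\cF_t).
\]
For $t<0$ the new information lies in the branches at $v$, which are
independent given $x_{\partial v}$ and $\cF_t$. Their joint information is
therefore at least the sum over branches of the information of one branch
given all the others. For a spin these are the terms of $T_B$, and for a
plaquette they are those of $T_A$. The terms with $t\ge0$ vanish, since
$x_{\partial v}$ is then known. So the two node terms of $F(x\mid\cG)$ add up
to at least $h_{w,\varepsilon}+d(T_A+T_B)$, which proves Step~1.

\emph{Step 2: messages.} For each side of $\ell$, let the message $\pi$ be the
law of $x_\ell$ given the tail $\bigcap_t\cA_t$ or $\bigcap_t\cB_t$ of that
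side. Let $B$ be a finite ball of nodes. Bayes' formula for $\cF_t$ and reverse
martingale convergence show that the law of $x$ on $B$ given $\cG$ is its law
given $O_B$ and the inward messages $\pi_{\partial B}$. In particular $x$ is a
Markov chain given $\cG$. Given $x$ and $O$ on $B$, the inward messages are
independent. The law $P_a$ of each depends only on the kind of side and on the
value $a$ of $x_\ell$.

Add a second coin to each socket, with success probability $\varepsilon'$, and
let $\cG'$ be $\cG$ together with these coins and the values they reveal. Given
$\cG'$, $x$ is still a Markov chain. Entropies given $\cG'$ lie between those
given $\cG$ at the parameters $\varepsilon$ and $\varepsilon+\varepsilon'$,
and the latter are monotone in the parameter. Choose $w$ large, $\varepsilon$
a small point of continuity of these entropies, and $\varepsilon'$ small. Then
\begin{equation}\label{Gprime}
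 F(x\mid\cG')\ge h-\delta .
\end{equation}

\emph{Step 3: finitely many symbols suffice.} We construct a finite partition
$C$ of the messages, and a random map $\mathsf K$ from cells to messages, such
that
\begin{equation}\label{sim}
 (1-\varepsilon')\,\mathsf KCP_a\le P_a\qquad\text{for all }a .
\end{equation}
Let $P$ be the unconditional law, so that $dP_a/dP$ is proportional to
$\pi(a)$. Treat separately each support of $\pi$ that has positive
probability. Within it, fix a set $D$ with $P(D)>0$ on which the nonzero
coordinates of $\pi$ are bounded below. Put the messages with a nonzero
coordinate below $\theta$ into one exceptional cell. Divide the others into
finitely many cells on which each coordinate varies by a factor at most
$1+\varepsilon'/2$.

The map $\mathsf K$ samples from $P$ conditioned on the cell, or on $D$ for
the exceptional cell. The ordinary cells contribute at most
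$(1+\varepsilon'/2)P_a$ to $\mathsf KCP_a$. The exceptional cells contribute at
most $(\varepsilon'/2)P_a$ if $\theta$ is small. This proves (\ref{sim}). It
means that a sample from $P_a$ can be produced, without knowing $a$, from
$C(\pi)$ and an independent observation that reveals $a$ with probability
$\varepsilon'$.

Let $Y_\ell$ consist of the cells of the two messages of $\ell$, and of
$x_\ell$ if any coin on $\ell$ succeeded. Let $\mathcal Y\subset\cG'$ be
generated by $Y$, the marks and the socket numbers. Take a finite set $\Lambda$
of links inside $B$. Write $W_B$ for the second revelations on the interior
links of $B$, and $W_{\partial B}$ for those at its boundary sockets. Then
\begin{align*}
 H(x_\Lambda\mid\mathcal Y)
 &\le H(x_\Lambda\mid O_B,W_B,C(\pi_{\partial B}),W_{\partial B})\\
 &\le H(x_\Lambda\mid O_B,W_B,\pi_{\partial B})
  =H(x_\Lambda\mid\cG,W_B),
\end{align*}
where the second inequality uses (\ref{sim}) and Step~2. Letting $B$ grow gives
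$H(x_\Lambda\mid\mathcal Y)=H(x_\Lambda\mid\cG')$.

\emph{Step 4.} Since $Y$ is a measurable function of $x$ and the marks, there
is $R$ with $H(Y_{\partial i}\mid x^R_{\partial i},\omega_i)\le\delta$. By
(\ref{view}) and (\ref{add}), for every $R'$,
\[
 F(Y^{R'},x^R)\le F(Y,x^R)\le F(x)+\delta .
\]
By Step~3, $F(Y^{R'},x^R)-F(Y^{R'})$ tends to $F(x^R\mid\cG')$ as
$R'\to\infty$. This equals $F(x\mid\cG')$, because for a Markov chain every
use of subadditivity in the proof of (\ref{view}) is an equality. With
(\ref{Gprime}) we get $F(Y^{R'})\le F(x)-h+3\delta$ for some $R'$. Finally
approximate $Y$ in probability by a local function. At fixed $R'$ this changes
$F(Y^{R'})$ arbitrarily little.
\end{proof}

The first half of the proposition gives \emph{existence} for all $\lambda$ at
once.

\begin{proposition}\label{exist}
Suppose $\limsup_r\Phi_r(\nu)\le0$. Then for every $\lambda$, every
neighbourhood $U$ of $\nu^\lambda$ and every $\delta>0$, w.h.p.\
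$\cN(U)\ge\max\{1,e^{N(f(\nu)-\delta)}\}$.
\end{proposition}

\begin{proof}
Fix a small $\delta'$. Choose $r$ so that $\Phi_r(\nu)\le\delta'$ and
$\nu_r^\lambda$ is very close to $\nu^\lambda$. Let $W$ count the $X$-valued
labellings of $G$ whose local law, couplings included, lies in a small
neighbourhood $V$ of that of $x$. Lemma~\ref{count} gives
$\E W\ge e^{N(F(x)-\delta')}$.

The invariant couplings of two copies of $x$ form a compact set. Cover it by
finitely many neighbourhoods on which Proposition~\ref{dual}(a) and
Lemma~\ref{count} apply. For $V$ small, every pair counted by $W^2$ lies in one
of them, so $\E W^2\le e^{N(2F(x)+4\delta')}$. By the Paley--Zygmund
inequality, $W\ge\E W/2$ with probability at least $e^{-7\delta'N}$.

Read a configuration from each labelling, using the first socket of each spin.
For $V$ small its local law is near $\nu_r^\lambda$. It also determines the
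labelling outside a small fraction of the links, so at most $e^{\delta'N}$
labellings give the same configuration. On the event above there are thus at
least $\max\{1,e^{N(F(x)-3\delta')}\}$ such configurations.

Apply Azuma's inequality, for a uniform bijection and independent couplings,
to the distance from this event. W.h.p.\ the instance $(G,J)$ differs from an
instance in the event in $O(\sqrt{\delta'}N)$ links and couplings. For
$\delta'$ small, the same configurations have local law in $U$ on $(G,J)$.
\end{proof}

\bigskip

We turn to the \emph{cost of polarization}. Let $\xi$ be a $\pm1$ field on the
spins of the tree. For a labelling $Y$ put
\[
 D(\xi\mid Y)=H(\xi_i\mid Y_{\partial i})
 +\alpha H(\xi_{\partial e}\mid Y_{\partial e})-dH(\xi_i\mid Y_\ell).
\]
Let $H_2$ be the binary entropy, and let
$\mathcal I(m)=\ln2-H_2(\frac{1+m}2)\ge m^2/2+m^4/12$.

\begin{lemma}\label{pol}
Suppose $Y_\ell$ consists of the socket number of $\ell$ at its spin $i$ and of
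a variable $Y^i$ attached to $i$. Suppose the sign $t_e$ is determined by
$Y_{\partial e}$, and put $\lambda'=\Pb(\prod_{i\in\partial e}\xi_i=t_e)$ and
$m_i=\E(\xi_i\mid Y^i)$. Then
\[
 D(\xi\mid Y)\le(1-\alpha)\ln2+\alpha H_2(\lambda')-\Gamma,\qquad
 \Gamma=\E\,\mathcal I(m_i)-\alpha|2\lambda'-1|\,\E\prod_{i\in\partial e}|m_i| .
\]
\end{lemma}

\begin{proof}
Put $\theta=2\lambda'-1$. Bound $H(\xi_{\partial e}\mid Y_{\partial e})$ by its
cross entropy with the trial law
\[
 \frac{1+\theta t_e\prod\xi_i}{1+\theta t_e\prod m_i}\ \prod\frac{1+m_i\xi_i}2 .
\]
This gives the bound
$pH(\xi_i\mid Y^i)-\ln2+H_2(\lambda')+|\theta|\,\E\prod|m_i|$. Substitute it,
together with $H(\xi_i\mid Y^i)=\ln2-\E\,\mathcal I(m_i)$.
\end{proof}

For $p\ge3$ the gain in $\Gamma$ is at least cubic in $m$, while the cost is
quadratic. That alone is not enough, since $m$ could be of order one on a
sparse set. The geometry of $G$ controls this case.

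\begin{lemma}\label{geom}
Let $p\ge3$. There are $c_0,\eta>0$ such that, w.h.p., every
$m\in[-1,1]^N$ with $\sum_im_i^2\le\eta N$ satisfies
\[
 \sum_e\prod_{i\in\partial e}|m_i|\le(1-c_0)\sum_i\mathcal I(m_i).
\]
\end{lemma}

\begin{proof}
Put $\gamma=1/(4000d)$, and count spins in a plaquette with multiplicity. There
is $\zeta>0$ such that, w.h.p., every set $S$ of $k\le\zeta N$ spins satisfies
\begin{equation}\label{sparse}
 \sum_e(|\partial e\cap S|-1)_+\le(1+\gamma)k .
\end{equation}
Indeed, match the sockets of $S$ one by one. Each falls in a plaquette already
visited with probability at most $2pk/N$. The union bound is therefore
$\sum_{k\le\zeta N}[C(k/N)^\gamma]^k$, which tends to zero for small $\zeta$.

Put $\theta=\gamma/d$ and $\eta=\theta^2\zeta$. Let $\Pi$ be the sum to be
bounded, let $T=\sum_im_i^2/2$, and let $B=\#\{i:|m_i|>1/2\}$. Write
$y_1\ge y_2\ge y_3$ for the three largest values of $|m_i|$ in a plaquette.
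Plaquettes with $y_3<\theta$ contribute at most $\theta(y_1^2+y_2^2)/2$ each,
and so at most $\gamma T$ in all. Every other plaquette contributes at most
$y_1(y_2^2+y_3^2)/2$.

Apply (\ref{sparse}) to $\{i:|m_i|\ge\theta,\ m_i^2/2>t\}$ and integrate over
$t$. The sum of $(y_2^2+y_3^2)/2$ over these other plaquettes is then at most
$(1+\gamma)T$. At most $dB$ plaquettes have $y_1>1/2$. Hence
\[
 \Pi\le\min\{(1+2\gamma)T,\ (\tfrac12+2\gamma)T+dB\},\qquad
 \sum_i\mathcal I(m_i)\ge T+B/192 .
\]
If $dB\le T/4$, use the second bound on $\Pi$. Otherwise
$\sum_i\mathcal I(m_i)\ge(1+\frac1{768d})T$, and the first bound suffices.
\end{proof}

Suppose now that $S_\lambda(\mu)\ge0$. Then $\mu$ is a limit of local laws on
graphs that satisfy Lemma~\ref{geom} if $p\ge3$, and under $\mu$ the couplings
have their product law. Apply Lemma~\ref{count} to $(\sigma,Z_j)$. Since these
labels determine $J_e$ at each plaquette, for all $j\ge1$
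\begin{equation}\label{upper}
\begin{gathered}
 S_\lambda(\mu)\le F_0(Z_j)+(1-\alpha)\ln2-\Delta_j,\\
 \Delta_j=(1-\alpha)\ln2+\alpha H_2(\lambda)-D(\sigma\mid Z_j).
\end{gathered}
\end{equation}
Put $a_j=\ln2-H(\sigma_i\mid Z_j(\ell))$. For even $j$, Lemma~\ref{pol}
applies with $t_e=s_e$ and $m_i=\E(\sigma_i\mid Z_j(\ell))$. It gives
$\Delta_j\ge0$ if $\lambda=1/2$ or $q(\mu)=0$. For $p\ge3$, Lemma~\ref{geom}
applied to the local function $m_i$ gives
\begin{equation}\label{gain}
 \Delta_j\ge c_0a_j\ge\tfrac12c_0\,\E m_i^2
 \qquad\text{if $j$ is even and }\E m_i^2<\eta .
\end{equation}
Also $\E m_i^2\uparrow q(\mu)$ as $j\to\infty$. Call $(\lambda,\mu)$
\emph{regular} if $\lambda=1/2$, or $q(\mu)=0$, or $p\ge3$ and $q(\mu)<\eta$.
We have shown that
\begin{equation}\label{annealed}
 S_\lambda(\mu)\le f(\nu)\ \text{ for regular }(\lambda,\mu),
 \qquad S_\lambda(\mu)\le f(\nu)-\tfrac12c_0q(\mu)\ \text{ in the last case.}
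\end{equation}

These are annealed bounds. It remains to show that a regular law cannot occur
unless its bond law also occurs in the spin glass. For this we \emph{rewire}
the graph so as to make the bond law Markov.

\begin{lemma}\label{rewire}
Let $(G,s,\sigma)$ be random triples whose local laws converge in probability
to a law $\mu$ on the tree, with $F_0(Z_j)\ge0$ for all $j$. Fix an even $r$.
Along a subsequence of sizes there is a random graph $G'$ on the same sockets
such that:
\begin{enumerate}
\item[(i)] w.h.p.\ it differs from $G$ in at most $n\sqrt{\varepsilon_r}+o(N)$
links;
\item[(ii)] the local law of $(G',s,\sigma)$ converges in probability to a law
$\mu'$ with bond law $\nu_r$ and $q(\mu')\le q(\mu)$;
\item[(iii)] $H(G',s,\sigma)\ge H(G,s,\sigma)-o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give both sockets of each link $\ell$ the \emph{type} $Z_r(\ell)$, and let
$\tau$ be the list of types. Any matching that joins equal types has the same
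views $Z_j$ for $j\le r$, by induction on $j$. Such a matching and $s$
therefore determine $\tau$.

Fix integers $K,R$. Assign each link to one of $K$ batches, independently and
uniformly. Let $b$ record the batch of each socket, and let $G_k$ be the
$k$th batch. We build the batches $G'_k$ in order. The \emph{colour} of a
socket of batch $k$ is its type, together with its neighbourhood of radius
$2R$ in $G'_{<k}$, showing types, socket numbers and which sockets are free.

Let $P_k$ be the empirical law of the pairs of colours on $G_k$. Let $Q_k$ have
the same marginals, with the two colours independent given the type, up to
rounding. Let $I_k$ be the relative entropy of $P_k$ from $Q_k$. For each pair
of colours in excess under $P_k$, cut the excess number of links, chosen
uniformly. Rejoin the freed sockets uniformly, subject to the law of the pairs
becoming $Q_k$. This defines $G'_k$.

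Each step makes uniform choices within finitely many classes. By induction on
$k$, the local law of $G$ and $G'$ superposed converges in probability. In the
limit, the new partner of a cut socket is an independent sample from its
class. The limits of the $I_k$ therefore depend only on $\nu$. Write $\bar I$
for their average. Since the procedure never looks at $\sigma$, the new bond
pattern around $i$ arises from the old one by adding randomness that is
conditionally independent of $\sigma_i$. So the polarization does not
increase.

\emph{Entropy.} Condition on
$\mathcal H=(\tau,\sigma,b,G_{<k},G'_{<k})$ and on $P_k$, which has
polynomially many values. Let $\Omega_P$ and $\Omega_Q$ be the sets of
matchings of batch $k$ with laws $P_k$ and $Q_k$. By symmetry within colours,
our random map sends the uniform law on $\Omega_P$ to the uniform law on
$\Omega_Q$. It cannot increase the relative entropy from these laws. Also
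$\ln|\Omega_Q|-\ln|\Omega_P|=nI_k/K+o(N)$. Hence
\[
 H(G'_k\mid\mathcal H)\ge H(G_k\mid\mathcal H)+n\,\E I_k/K-o(N),
\]
and $H(G_k\mid\mathcal H)=H(G_k\mid\tau,\sigma,b,G_{<k})$. Sum over $k$. Given
$(G,\tau,\sigma)$ the entropy of $b$ is $n\ln K$, and given $(G',\tau,\sigma)$
it is at most that. We obtain
\begin{equation}\label{entropy}
 H(G',s,\sigma)\ge H(G,s,\sigma)+n\bar I-o(N).
\end{equation}

\emph{Number of changes.} We bound $\bar I$ by running the procedure on
another input, without spins. Take a graph with bond law near $\nu$, renumber
its nodes at random, and rematch uniformly the sockets with equal views $Z_j$.
Let $j\to\infty$ slowly with $N$. This input has limiting law $\nu$, and so the
same $\bar I$. By Stirling's formula its entropy is
$\ln n!+N\lim_jF_0(Z_j)+o(N)$. By Lemma~\ref{count} the output has entropy at
most $\ln n!+NF_0(Z_r)+o(N)$. So (\ref{entropy}) gives
$\bar I\le\varepsilon_r/d$, and Pinsker's inequality gives (i).

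\emph{The new bond law.} Fix $\gamma>0$ and let $k\le(1-\gamma)K$. Follow the
limiting law $v_k$ of the balls of radius $R$ around nodes in $G'_{\le k}$.
Given the past, each free socket belongs to batch $k$ with probability
$1/(K-k+1)$. Except with probability $O(K^{-2})$, a ball acquires at most one
new link at step $k$. The old ball is determined by the colour of the socket
concerned and its position. Under $Q_k$, the neighbourhood of the partner is
independent of it given the type, and its law is determined by $v_{k-1}$. Thus
\[
 v_k=v_{k-1}+K^{-1}\Psi_k(v_{k-1})+O(K^{-2}),
\]
where $\Psi_k$ is a quadratic map whose coefficients are bounded in terms of
$\gamma,R,r,\nu$. A uniform matching of equal types obeys the same recursion,
from the same initial value, and its final law is $\nu_r$. By Gronwall's lemma
the two laws differ by $O(1/K)$ at $k=\lfloor(1-\gamma)K\rfloor$. The remaining
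batches affect a fraction $O_R(\gamma)$ of the balls.

Let $K\to\infty$, then $\gamma\to0$, then $R\to\infty$, and take a diagonal
subsequence. The bound on $q$ survives because $q$ is lower semicontinuous.
\end{proof}

\begin{proposition}\label{necessary}
If $(\lambda,\mu)$ is regular and $S_\lambda(\mu)\ge0$, then
$\limsup_r\Phi_r(\nu)\le0$.
\end{proposition}

\begin{proof}
Put $a=S_\lambda(\mu)$ and fix $\delta>0$. Choose a ball $U_0$ around $\mu$
with $\cN(U_0)\le e^{N(a+\delta)}$ w.h.p. Along a subsequence there are
neighbourhoods $U_N$ shrinking to $\mu$, and events of probability at least
$1/N$, on which
\[
 \cN(U_N)\ge e^{N(a-\delta)},\qquad \cN(U_0)\le e^{N(a+\delta)} .
\]
We may also require that the fraction of positive couplings is $\lambda+o(1)$,
and that Lemma~\ref{geom} holds if $p\ge3$. Draw $(G,J)$ uniformly from this
event, and $\sigma$ uniformly among the configurations counted by $\cN(U_N)$.
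Then
\[
 H(G,s,\sigma)\ge\ln n!+MH_2(\lambda)+N(a-\delta)-o(N).
\]

Apply Lemma~\ref{rewire} with $r$ large, and define
$J'_e=s_e\prod_{i\in\partial e}\sigma_i$ on $G'$. The instance $(G',J')$
differs from $(G,J)$ in $O(\sqrt{\varepsilon_r}N)$ places. So every
configuration that is near $\mu'$ on $(G',J')$ lies in $U_0$ on $(G,J)$. This
gives $H(\sigma\mid G',J')\le N(a+\delta)+o(N)$, and therefore
\[
 H(G',J')\ge\ln n!+MH_2(\lambda)-2\delta N-o(N).
\]
Let $\mathcal E$ be the set of instances that have a configuration in a small
fixed neighbourhood of $\mu'$. It contains $(G',J')$ w.h.p. In the spin glass
all $n!\,2^M$ instances are equally likely, so
\begin{equation}\label{low}
 \Pb_{1/2}(\mathcal E)\ge
 \exp\{M(H_2(\lambda)-\ln2)-2\delta N-o(N)\}.
\end{equation}

We bound the same probability from above. Take the labelling $Y$ of
Proposition~\ref{dual}(b) for $\nu_r^{1/2}$. Replace it by $Y^1$, and then by
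the list of labels at the spin end together with the socket number. This does
not increase $F$. Now $Y$ has the form required in Lemma~\ref{pol}, and it
determines the couplings.

Let $(G',J')\in\mathcal E$ have the configuration $\sigma$. Apply a uniformly
random gauge transformation $\xi$, which replaces $\sigma$ by $\sigma\xi$ and
$J'_e$ by $t_e=J'_e\prod_{i\in\partial e}\xi_i$. W.h.p.\ the local law of
$(\sigma,s,\xi)$ is close to the product of $\mu'$ and independent signs. Under
that product, $\sigma\xi$ is independent of $(\sigma,s)$, and $(\sigma\xi,s)$
has law $\nu_r^{1/2}$. Compute $Y$ from $(\sigma\xi,s)$. The map
$(G',J',\xi)\mapsto(G',t,\xi)$ is a bijection, so counting the labellings
$(Y,\xi)$ by Lemma~\ref{count} gives
\begin{equation}\label{high}
 2^N\,\Pb_{1/2}(\mathcal E)\le2e^{N(F(Y,\xi)+\delta)},\qquad
 F(Y,\xi)\le-\Phi_r(\nu)+\delta+D(\xi\mid Y).
\end{equation}
Lemma~\ref{pol} applies with
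$\lambda'=\mu'(J'_e=1)=\lambda+O(\sqrt{\varepsilon_r})$. Combining it with
(\ref{low}) and (\ref{high}), the terms in $\ln2$ cancel and leave
\[
 \Phi_r(\nu)\le4\delta+\alpha|H_2(\lambda')-H_2(\lambda)|-\Gamma .
\]

It remains to check that $\Gamma\ge-O(\sqrt{\varepsilon_r})$. This is
immediate if $\lambda=1/2$. In general
$\E(\xi_i\mid\sigma\xi,s)=(\sigma\xi)_i\,\E(\sigma_i\mid s)$, so
$\E m_i^2\le q(\mu')\le q(\mu)$. If $q(\mu)=0$, then $\Gamma=0$. If $p\ge3$ and
$q(\mu)<\eta$, evaluate the local function $m_i$ on $G'$ and apply
Lemma~\ref{geom} to the resulting vector on $G$. The two graphs differ in
$O(\sqrt{\varepsilon_r}N)$ plaquettes, which gives the claim. Now let
$r\to\infty$ and then $\delta\to0$.
\end{proof}

\bigskip

We can now identify the \emph{glass phase}.

\begin{proof}[Proof of Theorem~\ref{t1} and Theorem~\ref{t2}(i)]
Let $\mathcal T$ be the set of bond laws of the $\mu$ with $S_{1/2}(\mu)\ge0$.
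It is nonempty and compact. Put $\Sigma=f$ on $\mathcal T$ and $\Sigma=-\infty$
elsewhere. If $\nu\in\mathcal T$, Proposition~\ref{necessary} at $\lambda=1/2$
and Proposition~\ref{exist} give Theorem~\ref{t1}(i) for every $\lambda$.

Conversely, let $(\lambda,\mu)$ be regular with $S_\lambda(\mu)\ge0$.
Proposition~\ref{necessary}, followed by Proposition~\ref{exist} at
$\lambda=1/2$, shows that $\nu\in\mathcal T$. Then (\ref{annealed}) gives
Theorem~\ref{t1}(ii), and Theorem~\ref{t2}(i) with $c=c_0/2$.

Put $g(\mu)=S_\lambda(\mu)+\alpha\beta\,\E_\mu s_e$. For a compact set $C$ of
laws, a finite cover shows that w.h.p.\ the configurations in a small
neighbourhood of $C$ have
\begin{equation}\label{cover}
 N^{-1}\ln Z\le\max_Cg+\delta ,
\end{equation}
and that there are none if $S_\lambda=-\infty$ on $C$. Take for $C$ all laws
when $\lambda=1/2$, and the unpolarized laws in general. Together with (i) and
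(ii), this gives the statements on the free energy. It also shows that both
lowest energy densities equal $-\alpha\max_{\nu\in\mathcal T}\E_\nu s_e$.
\end{proof}

Theorem~\ref{t2}(i) does not yet give a barrier. A law can be very close to
$\cM_\beta$ and still have a large polarization, visible only at a large
radius. We show that such a law must pay at some intermediate radius.

\begin{proof}[Proof of Theorem~\ref{t2}(ii) and (iii)]
We claim that $g<\phi(\beta)$ on a neighbourhood of $\cM_\beta$, except on
$\cM_\beta$ itself. Otherwise there are $\mu_k\notin\cM_\beta$, converging to
some $\mu\in\cM_\beta$, with $g(\mu_k)\ge\phi(\beta)$. Then
$\liminf_kS_\lambda(\mu_k)\ge f(\nu)$.

Fix a small $\varepsilon$. Choose an even $r$ with
$F_0(Z_r)+(1-\alpha)\ln2<f(\nu)+\varepsilon/2$ under $\nu$. Use (\ref{upper}),
the monotonicity of $F_0(Z_j)$ and the continuity of $F_0(Z_r)$ and $a_r$. For
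large $k$, the law $\mu_k$ satisfies
\[
 \Delta_j\le\varepsilon\ \text{ for all }j\ge r,\qquad a_r\le\varepsilon/c_0 .
\]

Given $s_e$, the spins of a plaquette are determined by $J_e$ and any $p-1$ of
them. So for each $i\in\partial e$,
\[
 H(\sigma_{\partial e}\mid (Z_j)_{\partial e})\le
 H(\sigma_i\mid (Z_j)_{\partial e})+(p-2)\ln2+H_2(\lambda).
\]
Averaging over $i\in\partial e$ gives
\[
 \Delta_j\ge[\ln2-H(\sigma_i\mid(Z_j)_{\partial i})]
 +\alpha[\ln2-H(\sigma_i\mid(Z_j)_{\partial e})]-da_j .
\]
Both brackets are nonnegative, and one of them is $a_{j+1}$. Hence
$a_{j+1}\le(\varepsilon+da_j)/\min(1,\alpha)$ for $j\ge r$.

Suppose $j\ge r$ is even and $a_j\le\varepsilon/c_0$. Two applications of this
bound give $2a_{j+2}<\eta$, provided $\varepsilon$ was chosen small in terms of
$p,d$. Then (\ref{gain}) applies at $j+2$, and gives back
$a_{j+2}\le\varepsilon/c_0$. By induction
$q(\mu_k)\le2\varepsilon/c_0<\eta$. Part (i) now gives
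$g(\mu_k)\le\phi(\beta)-c\,q(\mu_k)$. This forces $q(\mu_k)=0$ and forces the
bond law of $\mu_k$ to be a maximizer in (\ref{phi}). So $\mu_k\in\cM_\beta$, a
contradiction.

For small $\delta$, the upper semicontinuous function $g$ is thus at most
$\phi(\beta)$ within distance $\delta$ of $\cM_\beta$. Its maximum on the
compact shell between the distances $\delta'$ and $\delta$ is strictly smaller.
The bound (\ref{cover}) and Theorem~\ref{t1}(i) prove (ii).

For (iii), suppress the flips that leave $A_\delta$. The resulting dynamics is
stationary under the conditioned Gibbs measure. One flip moves the local law by
$o(1)$, so this dynamics agrees with the true one until it first visits
$A_\delta\setminus A_{\delta'}$. By (ii), the probability of such a visit
before time $t$ is at most $(1+Nt)e^{-bN}$.
\end{proof}

\bigskip

The physical content is clearest for $p\ge3$ and $d>p$, which includes the
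model of~\cite{FMRWZ}. At small $\beta$, Dobrushin uniqueness gives the
paramagnetic value $\phi(\beta)=\ln2+\alpha\ln\cosh\beta$. The entropy of this
expression becomes negative at large $\beta$, whereas $\Sigma\ge0$ on
$\mathcal T$. So $\phi$ is not analytic. The metastable branch of the
ferromagnet therefore has a thermodynamic transition, at exactly the Kauzmann
temperature of the spin glass. Any further singularity of the spin-glass free
energy, such as a Gardner transition, is shared as well. At large $\beta$ the
annealed bound gives $\phi(\beta)<\alpha\beta$, so the crystal dominates
equilibrium. Nevertheless the amorphous phase has no spinodal at any positive
temperature. Since $\lambda$ was arbitrary, all of this glassy branch is
unchanged when a fraction of the couplings is reversed.

Three limits of the result should be stated. The lifetime bound concerns a
system prepared in equilibrium within the amorphous phase; we have not proved
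that a quench from a random configuration avoids the crystal. We do not
determine whether one step of replica symmetry breaking is exact. For $p=2$,
Theorem~\ref{t1} proves the identity proposed in~\cite{ZB} with zero
polarization in place of zero magnetization, and it does not decide the
original conjecture.

In this model the use of a spin glass to describe an unfrustrated glass former
is thus exact. For $p\ge3$ the ferromagnet has, at every positive temperature,
an exponentially long-lived amorphous phase whose free energy is that of the
model with random signs.

\end{document}
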